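# Separable invariance with memory: when the coupling alone decides whether a modular design exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable controlled invariant set is a contract in which each subsystem of a linear network promises to keep its current state in a set. We ask what becomes possible when a promise may involve the subsystem's last few states. We study the existence of bounded contracts under full-dimensional disturbances, without prescribed state or input limits. Suppose that every subsystem has an input and that the cycles of the interconnection graph are vertex-disjoint, as for two subsystems or a directed ring. Then, for almost every network, a contract exists if and only if the matrix of coupling blocks has spectral radius less than one. Periodic linear local controllers and periodic finite-window promises suffice, and necessity holds for all nonlinear local controllers. If neighbors may pass messages, a rank test decides existence for every network on such a graph. The spectral criterion fails on an open set for memoryless promises. It also fails on an open set, in suitable dimensions, for every other graph.

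## I. Introduction

Modular control design lets the controller of one subsystem be replaced without verifying the others again. Nilsson and Ozay [1] achieve this for coupled linear systems with a product of local invariant sets. They interpret such a product as an assume–guarantee protocol, and they propose characterizing the systems that admit one.

Their promises concern one instant at a time. Each subsystem must therefore tolerate neighbors that jump arbitrarily within their sets, although the neighbors have dynamics. We keep each promise a condition on one subsystem's own signal, but let it refer to a finite past. *Which networks then admit a modular design?*

Contracts on trajectories are well established. Sharf et al. [2] verify given contracts that relate consecutive samples, Shali et al. [3] treat behavioral contracts, and Lin and Bitar [4] optimize contracts over a finite horizon. The synthesis methods in [4]–[6] give sufficient conditions. Decentralized stabilizability is characterized in [7], [8], but a stable closed loop need not admit separately verifiable promises. Closer in spirit is Özgüler [9], who stabilizes a plant through its diagonal subsystems under conditions on their poles. We know of no earlier criterion, necessary and sufficient over all controllers, for the contracts considered here.

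Our main result is that, on graphs with vertex-disjoint cycles, the local dynamics almost never matter. Almost every pair of actuated subsystems, however unstable, admits a contract exactly when
$$\rho(A_{12}A_{21})<1 .$$
If one of the two controllers also measures the other state, almost every pair admits a contract, whatever the coupling strength.

The proof follows a disturbance as it echoes around a cycle, as in waveform relaxation [10]. We design the local controllers so that the spectrum of one round trip, apart from its delay, does not depend on frequency. The tools are eigenvector assignment [11], deflation over a polynomial ring [12], and lifting of periodic compensators [13].

Section II states three algebraic lemmas and Section III defines contracts. Section IV contains the results, and Section V gives two examples. The longer proofs are in the Appendix.

## II. Preliminaries

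Signals are indexed by $t\ge0$ and vanish for $t<0$. We write $\|x\|=\sup_t\|x(t)\|_\infty$ and use the induced operator norm. The symbol $q$ denotes both the unit delay and a complex variable. *Onto* means of full row rank, and "almost every" refers to Lebesgue measure.

An *$\ell$-periodic filter* is a map $(Kx)(t)=\sum_{\tau=0}^{L}K_{t\bmod \ell,\tau}\,x(t-\tau)$. Stacking $\ell$ consecutive samples turns it into a polynomial matrix $\mathbf K(\zeta)$, its *lift*, where $\zeta=q^\ell$. Lifting respects sums and products. Every real polynomial matrix of compatible size that vanishes at $\zeta=0$ is the lift of a strictly causal filter. For a time-invariant filter $M(q)$:

- $\mathbf M(0)$ is block triangular with diagonal blocks $M(0)$.
- If $\zeta\neq0$ has $\ell$-th roots $q_1,\dots,q_\ell$, the change of coordinates $(x_a)_{a=0}^{\ell-1}\mapsto(\sum_a q_l^ax_a)_{l}$ turns $\mathbf M(\zeta)$ into $M(q_1)\oplus\dots\oplus M(q_\ell)$.

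For a complex pair $(F,\mathcal N)$ with $k$ states, put
$$\mathcal V_\lambda=\{v:(\lambda I-F)v\in\operatorname{im}\mathcal N\},\qquad \mathcal V_\infty=\operatorname{im}\mathcal N .$$

**Lemma 1.** Let $(F,\mathcal N)$ be controllable. Let $y_a\in\mathcal V_{\mu_a}$, $1\le a\le r$, be linearly independent, with $r\ge0$ and $\mu_a\in\mathbb C\cup\{\infty\}$. Let $\lambda_{r+1},\dots,\lambda_k\in\mathbb C$ be distinct and different from every $\mu_a$. Then the $y_a$ can be completed to a basis by vectors $y_a\in\mathcal V_{\lambda_a}$, $a>r$.

**Lemma 2.** Let $M_i\in\mathbb R[\zeta]^{r\times r}$ and $N_i\in\mathbb R[\zeta]^{r\times m}$ for $1\le i\le \ell$. Suppose that at every $\zeta\in\mathbb C$ each $[M_i\ N_i]$ is onto, each $N_i$ is nonzero, and some $N_i$ is onto. Suppose also that all $M_i(0)$ and $N_i(0)$ are onto. Then there are real polynomial matrices $K_i$ with $K_i(0)=0$ such that $(M_\ell+N_\ell K_\ell)\cdots(M_1+N_1K_1)$ is constant.

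Now take constant data $M_i\in\mathbb C^{k\times k}$, $N_i\in\mathbb C^k$, with indices modulo $\ell\ge2$. For $\lambda\ne0$, consider the *chain equations*
$$v_i=M_iv_{i-1}+N_i\alpha_i\quad(1\le i<\ell),\qquad \lambda v_\ell=M_\ell v_{\ell-1}+N_\ell\alpha_\ell. \tag{1}$$
The data are *regular* if every $N_i\neq0$, every $[M_i\ N_i]$ is onto, and the equations (1) are linearly independent for every $\lambda\neq0$. The last condition says that no nonzero tuple of rows satisfies
$$p_iN_i=0\ \ (\text{all } i),\qquad p_{i-1}=p_iM_i\ \ (2\le i\le\ell),\qquad p_1M_1=\lambda p_\ell . \tag{2}$$
The data are *transversal* if $N_i$ and $M_iN_{i-1}$ are linearly independent for every $i$. Both properties are preserved by feedback $M_i\mapsto M_i+N_iK_i$.

**Lemma 3.** Let $k,\ell\ge2$, $M_i\in\mathbb R[q]^{k\times k}$ and $N_i\in\mathbb R[q]^k$. Assume that:

1. the data are regular at every $q\in\mathbb C$ and transversal at $q=0$;
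2. $M_i(0)=I$ for $2\le i\le\ell$, and $F_0=M_1(0)$ has $k$ distinct nonzero eigenvalues;
3. every pair $(F_0,N_i(0))$ is controllable.

Let $\chi$ be the characteristic polynomial of $F_0$. Then there are real, strictly causal, $\ell$-periodic filters $K_i$ such that
$$J=(M_\ell+N_\ell K_\ell)\cdots(M_1+N_1K_1)\quad\text{satisfies}\quad\chi(J)^\ell=0 . \tag{3}$$

## III. Problem formulation

We use the model of [1], started at rest and with a disturbance in every state direction:
$$x_i(t+1)=A_{ii}x_i(t)+\sum_{j\ne i}A_{ij}x_j(t)+B_iu_i(t)+d_i(t),\qquad x_i(0)=0,\quad \|d_i\|\le1. \tag{4}$$
Here $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. A directed graph $\Gamma$ without self-loops is given, and for $j\neq i$ we have $A_{ij}=0$ unless $j\to i$ is an edge. Write $A=A_D+A_O$, where $A_D$ is the block-diagonal part. We call $A_O$ the *coupling* and $(A_{ii},B_i)_i$ the *local dynamics*.

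**Definition.** A *contract* gives each subsystem a nonempty bounded set of signals $\mathcal B_i$, its *promise*, and a controller $u_i(t)=\kappa_i(t,x_i(0),\dots,x_i(t))$. The requirement is that, whenever arbitrary signals $x_j\in\mathcal B_j$, $j\ne i$, and any admissible $d_i$ are substituted in the $i$-th equation of (4), the resulting $x_i$ lies in $\mathcal B_i$. The resulting inputs must be uniformly bounded.

A contract is *memoryless* if its promises have the form $x_i(t)\in\mathcal X_i(t)$ for all $t$. Bounded solutions of [1, Problem 1] that contain the origin and use bounded inputs are examples. In a *window contract*, each promise is a finite list of linear inequalities on $(x_i(t),\dots,x_i(t-L))$, imposed for all $t$, with coefficients periodic in $t$.

**Problem 1.** Determine when (4) admits a contract, and when it admits a window contract.

No state or input limits are prescribed. The controllers we construct are linear, so by scaling they respect any limits that contain a neighborhood of the origin, provided that the disturbance is small enough.

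We use two variants, and only where stated.

- With *state sharing*, a controller may also read the current and past states of specified neighbors, as in [1].
- With *messages*, subsystem $i$ also emits a vector $\xi_i(t)$, and its promise constrains $(x_i,\xi_i)$. Both $u_i(t)$ and $\xi_i(t)$ may depend on $x_i$ up to time $t$ and on the messages of its predecessors up to time $t-1$.

## IV. Main results

### A. Existence of contracts

If the directed cycles of $\Gamma$ are pairwise vertex-disjoint, each strongly connected component is a single vertex or a single cycle. A superscript $S$ denotes restriction to a component.

**Theorem 1.** Let the cycles of $\Gamma$ be vertex-disjoint. A contract with messages exists if and only if, for every component $S$,
$$\begin{bmatrix}I-qA_D^S-sA_O^S & qB^S\end{bmatrix}\ \text{ is onto for all complex }|q|\le1,\ |s|\le1. \tag{5}$$
In that case there is a window contract with messages whose controllers are linear and time-invariant.

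Condition (5) has the form of the stabilizability test for two-dimensional systems [14], with $s$ counting passages between subsystems. At $q=0$ it says that $\rho(A_O^S)<1$.

Next we remove the messages. Call the coupling *simple* if, on every cycle, the product of the coupling blocks has $k\ge1$ distinct nonzero eigenvalues, where $k$ is the least rank of these blocks. Almost every coupling is simple, because the product based at a subsystem of least dimension generically has distinct nonzero eigenvalues. Couplings of low rank can also be simple.

**Theorem 2.** Let the cycles of $\Gamma$ be vertex-disjoint, let all $m_i\ge1$, and fix a simple coupling. For almost every choice of local dynamics, the following are equivalent.

1. A contract exists.
2. $\rho(A_O)<1$.
3. There is a window contract with finite-dimensional linear controllers and promises
$$\mathcal B_i=\{x_i:\|Z_ix_i\|\le1\}, \tag{6}$$
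where the filters $Z_i$ and the controllers on a cycle of length $\ell$ are $\ell$-periodic.

The implication 1 ⇒ 2 holds for every network on $\Gamma$.

The promises (6) are the symmetric polytopes of [1] with a filter in place of the constant matrix. Each controller reads only its own state.

**Corollary 1.** Let the cycles of $\Gamma$ be vertex-disjoint and let all $m_i\ge1$. On each cycle, let one designated controller also measure the state of its predecessor on that cycle. Then almost every network on $\Gamma$ admits a window contract, with no condition on $\rho(A_O)$.

### B. Using contracts for compositional synthesis

Memory preserves the modularity established in [1].

**Proposition 1.** Fix the promises of a window contract. For each $i$, choose any controller that meets the requirement of the Definition and enforces a local specification $\varphi_i$ against all promised signals and admissible disturbances. Then every closed-loop trajectory satisfies all promises and $\bigwedge_i\varphi_i$.

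*Proof.* Fix the disturbances. The local response maps send $\prod_i\mathcal B_i$ into itself. They are strictly causal, so the $r$-th iterate of any element agrees with the closed-loop trajectory before time $r$. That trajectory therefore satisfies every window inequality. Each of its components is thus a response to promised signals, and satisfies $\varphi_i$. ∎

### C. Discussion about conservativeness

Within the scope of Theorem 2, nonlinear controllers, nonconvex promises and infinite memory do not enlarge the class of networks that admit a contract. Finite memory and the graph hypothesis are both needed.

**Theorem 3.** Let $\varepsilon>0$.

1. Among pairs of planar single-input subsystems, there is a nonempty open set with $\|A_O\|<\varepsilon$ on which no memoryless contract exists, even with state sharing.
2. Suppose that two distinct cycles of $\Gamma$ share a vertex. There are state dimensions, depending only on $\Gamma$, and a nonempty open set of networks of single-input subsystems with $\|A_O\|<\varepsilon$ on which no contract exists, even with messages and state sharing.

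For $\varepsilon\le1$, almost every pair in the first set has a window contract by Theorem 2.

## V. Examples

### A. One step of memory

Let $0<\beta<1$ and $\kappa>0$, and consider
$$x_1(t+1)=u_1(t)+\kappa x_2(t)+d_1(t),\qquad x_2(t+1)=\beta x_2(t)+x_1(t)+d_2(t).$$
Separable invariant sets of widths $r_1,r_2$ must satisfy $r_1\ge\kappa r_2+2$ and $r_2\ge\beta r_2+r_1+2$. This forces $\kappa<1-\beta$.

For any $\kappa<1$, put $c=3/(1-\kappa)$ and use the promises
$$|x_1(t)|\le c-1,\qquad |x_2(t)-\beta x_2(t-1)|\le c .$$
The second follows from the first by the dynamics. The controller $u_1(t)=-\beta\,(x_1(t)-u_1(t-1))$ gives $x_1=q(1-\beta q)(\kappa x_2+d_1)$, so the second promise yields $\|x_1\|\le\kappa c+2=c-1$. One step of memory thus raises the admissible coupling from $1-\beta$ to $1$, which is optimal by Theorem 1.

### B. The tethered vehicles

The robot and UAV of [1], with one input each and stiffness parameter $\kappa$, have
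$$A_{ii}=\begin{bmatrix}1&1\\\kappa&1\end{bmatrix},\qquad A_{ij}=\begin{bmatrix}0&0\\-\kappa&0\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\1\end{bmatrix}.$$
The coupling is nilpotent, hence not simple. Condition (5) holds at $q=0$ by nilpotency, and at $q\neq0$ because $(1-q,\,-q)\ne0$. A contract with messages therefore exists for every $\kappa$.

Without messages, $|\kappa|<1$ is necessary. Let $\delta_i$ be the supremum of the position difference at time $t$, over all $t$ and all pairs in $\mathcal B_i$ whose positions agree before $t$. Drive vehicle 1 by such a pair from $\mathcal B_2$, with disturbances that differ only in the velocity component at time $t$. Its positions agree before $t+2$, and their difference at $t+2$ gives $\delta_1\ge|\kappa|\delta_2+2$. The symmetric inequality then forces $|\kappa|<1$. Thus Theorem 1 is false without messages, and some genericity is needed in Theorem 2.

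## VI. Conclusions

With finite memory in the promises, the existence of a modular design on a graph with vertex-disjoint cycles is generically an eigenvalue test on the coupling. No other graph has this property in all dimensions. We have not optimized the window length or the disturbance level tolerated under given constraints. A criterion without messages that also covers the exceptional networks remains open.

## Appendix

### A. Proof of Lemma 1

First let all $\mu_a$ be finite. Choose $K$ with $(F+\mathcal NK)y_a=\mu_ay_a$ for $a\le r$. The pair induced on the quotient by the span of these vectors is controllable. A further feedback vanishing on that span assigns $\lambda_{r+1},\dots,\lambda_k$ to the quotient. The corresponding closed-loop eigenvectors complete the basis.

In general, choose $c$ different from all $\mu_a$, all $\lambda_a$ and all eigenvalues of $F$. The pair $F'=(cI-F)^{-1}$, $\mathcal N'=F'\mathcal N$ is controllable. Its subspaces satisfy $\mathcal V'_{1/(c-\lambda)}=\mathcal V_\lambda$ and $\mathcal V'_0=\mathcal V_\infty$, so the first case applies. ∎

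### B. Proof of Lemma 2

Write $R=\mathbb R[\zeta]$ and $\Lambda=M_\ell(0)\cdots M_1(0)$. Let $g_i$ be a maximal minor of $N_i$ with $g_i(0)\ne0$, and put $g=\zeta g_1\cdots g_\ell$. The adjugate formula gives
$$gR^{r\times r}\subset\zeta N_iR^{m\times r}. \tag{7}$$
The ring $R/(g)$ is a finite product of local rings. In each factor we choose $K_i$ so that $S_i=M_i+N_iK_i$ satisfy
$$\det S_i=\det M_i(0),\qquad S_\ell\cdots S_1=\Lambda . \tag{8}$$

In the factor $R/(\zeta)$, take $K_i=0$. In any other factor, $[M_i\ N_i]$ is onto over the residue field, so some $K_i$ makes $S_i$ invertible. Some column $n$ of $N_i$ is nonzero over that field. Hence $S_i^{-1}n$ has a unit entry, and
$$\det(S_i+na)=\det S_i\,(1+aS_i^{-1}n)$$
can be given any value by choosing the row $a$. This achieves the determinant conditions. For one index, $N_i$ is onto and $S_i$ can be chosen freely. Redefine that $S_i$ to make the product $\Lambda$; its determinant is then automatically correct.

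The Chinese remainder theorem gives polynomial $K_i$ with $K_i(0)=0$ for which (8) holds modulo $g$. Over a finite product of local rings, $SL_r$ is generated by elementary matrices, and these lift to $R$. For $i<\ell$ we can therefore choose $\hat S_i\equiv S_i \pmod g$ with determinant exactly $\det M_i(0)$. The matrix $\hat S_\ell=\Lambda(\hat S_{\ell-1}\cdots\hat S_1)^{-1}$ is polynomial and congruent to $S_\ell$. By (7), each difference $\hat S_i-S_i$ can be absorbed into $K_i$ while keeping $K_i(0)=0$. ∎

### C. Proof of Lemma 3

We assign all but two eigenvectors of the lifted loop, and treat the remaining $2\times2$ block with Lemma 2. Let $F_i=M_iM_{i-1}\cdots M_{i-\ell+1}$ be the loop based at $i$.

**Step 1: preparation.** Ackermann's formula gives a real rational row $K(q)$, finite at $0$, such that $F_\ell+N_\ell K$ has characteristic polynomial $\chi$. By uniqueness, $K(0)=0$. Let $K'$ be the Taylor polynomial of degree $\ell-1$ of $K(M_{\ell-1}\cdots M_1)^{-1}$. Replace $M_\ell$ by $M_\ell+N_\ell K'$. This feedback is strictly causal and preserves the hypotheses.

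Now $\chi(F_\ell)\equiv0\pmod{q^\ell}$. The mutually similar matrices $\mathbf F_i(0)$ are therefore diagonalizable, and each root $\lambda_1,\dots,\lambda_k$ of $\chi$ has multiplicity $\ell$.

Number the roots so that $\{\lambda_{k-1},\lambda_k\}$ is closed under conjugation. Let $\Theta$ be a real matrix of size $\ell k-2$, diagonalizable over $\mathbb C$, with these two eigenvalues of multiplicity $\ell-1$ and the others of multiplicity $\ell$. Put $\Theta_\ell=\Theta$ and $\Theta_i=I$ for $i<\ell$, and consider
$$V_i\Theta_i=\mathbf M_i(\zeta)V_{i-1}+\mathbf N_i(\zeta)U_i,\qquad 1\le i\le\ell. \tag{9}$$
Let $\mathcal F_\zeta$ be the space of complex solutions $(V_i,U_i)_i$. After diagonalizing $\Theta$, (9) splits into one system of chain equations per column.

By regularity and the two properties of lifts, the equations (9) are independent at every $\zeta$. The Smith form thus gives a real polynomial matrix $W(\zeta)$ that maps a fixed space $\mathbb C^f$ isomorphically onto $\mathcal F_\zeta$ for every $\zeta$.

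Call a solution *good* if every $V_i$ has full column rank, every $[V_i\ \mathbf N_i]$ has rank at least $\ell k-1$, and some $[V_i\ \mathbf N_i]$ is onto.

**Step 2: the point $\zeta=0$.** We find a real good solution with all $U_i=0$ and all $[V_i\ \mathbf N_i(0)]$ onto.

Fix $i$. By hypothesis 3 and block triangularity, $[\lambda I-\mathbf F_i(0)\ \ \mathbf N_i(0)]$ is onto for every $\lambda$. Hence $p\mapsto p\mathbf N_i(0)$ maps each left eigenspace bijectively onto $\mathbb C^{1\times\ell}$. Choose left eigenvectors $p,p'$ for $\lambda_{k-1},\lambda_k$ with independent images.

The restriction of $\mathbf F_i(0)$ to $\ker p\cap\ker p'$ is similar to $\Theta$. Take a basis $V_i$ of this subspace with $\mathbf F_i(0)V_i=V_i\Theta$, and propagate it through (9) with $U=0$. Then $V_i$ has full column rank and $[V_i\ \mathbf N_i(0)]$ is onto.

For each $i$, these properties define a nonempty Zariski-open subset of the subspace $\{U=0\}\subset\mathcal F_0$. This subspace is defined over $\mathbb R$, so all the subsets contain a common point $W(0)c_0$ with $c_0$ real.

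**Step 3: the points $\zeta\neq0$.** We claim that the solutions that are not good have codimension at least one in $\mathcal F_\zeta$, and at least two for all but finitely many $\zeta$.

The lifted data split into $\ell$ regular summands. Apply a constant feedback in each summand to make all its $M_i$ invertible. This only reparametrizes the $U_i$. Fix $i$, and in each summand put
$$\mathcal N=[N_i,\ M_iN_{i-1},\ \dots,\ M_i\cdots M_{i-\ell+2}N_{i+1}],\qquad \tilde N_i=M_{i+1}^{-1}N_{i+1}.$$
Eliminating the other vectors from (1) shows that the possible $v_i$ are exactly the elements of $\mathcal V_\lambda$ for the pair $(F_i,\mathcal N)$. This pair is controllable, since $F_i$ is invertible and an uncontrollable left eigenvector would propagate to a solution of (2). Moreover, $N_i\in\mathcal V_\infty$ and $\tilde N_i\in\mathcal V_0$.

With superscripts denoting summands, define two polynomials on $\mathcal F_\zeta$:
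$$\gamma_i=\det[V_i,\ N_i^{(1)},\ N_i^{(2)}],\qquad \gamma_i'=\det[V_i,\ \tilde N_i^{(1)},\ \tilde N_i^{(2)}].$$
In coordinates that diagonalize $\Theta$, both are linear in each column.

*Both polynomials are nonzero.* Distribute the columns among the summands, and support each column on its own summand. Summand 1 receives one column for each root except $\lambda_k$. Summand 2 receives one for each root except $\lambda_{k-1}$. Every other summand receives one for each root. Then
$$\gamma_i=\pm\det[V^{(1)},N_i^{(1)}]\ \det[V^{(2)},N_i^{(2)}]\ \prod_{l\ge3}\det V^{(l)}, \tag{10}$$
and similarly for $\gamma_i'$. By Lemma 1, no factor vanishes identically.

*They are coprime if all summands are transversal.* By hypothesis 1, this excludes only finitely many $\zeta$. A nonconstant common factor would depend on some column. Both cofactors would then be independent of that column. So $\gamma_i$ and $\gamma_i'$ would be linearly dependent as forms in that column, for all values of the other columns.

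Let $\lambda$ be the eigenvalue of this column, and distribute the columns so that it lies in summand 1 or 2. Let $V'$ denote the other $k-2$ columns of that summand. Transversality says that $N_i$ and $\tilde N_i$ are independent and that $\dim\mathcal V_\lambda=\operatorname{rank}\mathcal N\ge2$. Two applications of Lemma 1 show that, for generic $V'$,
$$\det[V',N_i,\tilde N_i]\neq0,\qquad \operatorname{im}V'+\mathcal V_\lambda=\mathbb C^k .$$
The forms $\det[V',v,N_i]$ and $\det[V',v,\tilde N_i]$ in $v\in\mathcal V_\lambda$ are then independent. The remaining factors in (10), for both polynomials, can be made nonzero simultaneously. This is a contradiction.

*Conclusion of the step.* Suppose that for every $i$,
$$(\gamma_i,\gamma_i')\ne0\quad\text{and}\quad(\gamma_i,\nabla\gamma_i)\ne0 . \tag{11}$$
The first condition gives $V_i$ full column rank. The second gives $\operatorname{rank}[V_i\ \mathbf N_i]\ge\ell k-1$, because a matrix of corank at least two has zero adjugate. If $\gamma_1\neq0$, then $[V_1\ \mathbf N_1]$ is onto. If $\gamma_1'\ne0$, then $[\mathbf M_2V_1\ \ \mathbf N_2]$ is onto, and so is $[V_2\ \mathbf N_2]$. Thus (11) implies that the solution is good.

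Condition (11) can fail only where $\prod_i\gamma_i=0$, which has codimension at least one. Each $\gamma_i$ is multilinear and hence squarefree, so $\{\gamma_i=0,\nabla\gamma_i=0\}$ has codimension at least two. The same holds for $\{\gamma_i=\gamma_i'=0\}$ when the polynomials are coprime. This proves the claim.

**Step 4: a polynomial solution.** Consider the pairs $(\zeta,c)\in(\mathbb C\setminus\{0\})\times\mathbb C^f$ for which $W(\zeta)(c_0+\zeta c)$ is not good. They form an algebraic set, of dimension at most $f-1$ by Step 3. Its projection to $\mathbb C^f$ lies in a hypersurface and misses some real $c$. For this $c$ we obtain a real polynomial solution of (9) that is good at every $\zeta\in\mathbb C$ and equals the solution of Step 2 at $\zeta=0$.

**Step 5: deflation.** Complete each $V_i$ to a real unimodular matrix $T_i=[V_i\ V_i']$. Let $\Pi_i$ consist of the last two rows of $T_i^{-1}$, and put
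$$\bar M_i=\Pi_i\mathbf M_iV_{i-1}',\qquad \bar N_i=\Pi_i\mathbf N_i,\qquad \mathbf K_i=[U_i\ \ \bar K_i]\,T_{i-1}^{-1},$$
with $\bar K_i$ to be chosen. Then
$$T_i^{-1}(\mathbf M_i+\mathbf N_i\mathbf K_i)T_{i-1}=\begin{bmatrix}\Theta_i&*\\0&\bar M_i+\bar N_i\bar K_i\end{bmatrix}. \tag{12}$$

The matrix $[\bar M_i\ \bar N_i]$ is onto everywhere, because $[\mathbf M_i\ \mathbf N_i]$ is onto and $\Pi_i\mathbf M_iV_{i-1}=-\bar N_iU_i$. Goodness says that at each point every $\bar N_i$ is nonzero and some $\bar N_i$ is onto. Step 2 makes every $\bar N_i(0)$ onto. Finally, (12) with $\zeta=0$ and $\bar K_i=0$ shows that $\bar M_i(0)$ is invertible.

Lemma 2 now supplies $\bar K_i$, with $\bar K_i(0)=0$, that make the product of the lower right blocks constant. Then $\mathbf K_i(0)=0$, and the characteristic polynomial of $\mathbf J(\zeta)$ does not depend on $\zeta$. At $\zeta=0$ it is $\chi^\ell$. The Cayley–Hamilton theorem gives (3). ∎

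### D. Proof of Theorem 1

It suffices to treat one component. For necessity, fix one promised signal for every subsystem outside it. For sufficiency, treat the components in topological order. Upstream promises bound the incoming terms, which can be included in the disturbance, and a linear design scales to any disturbance bound.

Number a cycle so that $i-1$ drives $i$. For a single vertex the coupling terms below are zero.

**Necessity.** Suppose that a nonzero row $p=(p_i)$ annihilates the matrix in (5). With $c_i=p_{i+1}A_{i+1,i}$, this means
$$p_i(I-qA_{ii})=sc_i,\qquad qp_iB_i=0 .$$
Let $\Delta_i$ be the set of sequences $\tau\mapsto x_i(t+\tau)-x_i'(t+\tau)$, over all $t\ge0$ and all pairs in $\mathcal B_i$ whose states and messages agree before $t$. This set is bounded and contains zero.

Drive subsystem $i$ by a pair that gives $e_{i-1}\in\Delta_{i-1}$. Use zero disturbance in the second run. In the first run, use a disturbance that vanishes before $t$ and takes arbitrary admissible values $\delta(\tau)$ at times $t+\tau$. The states, inputs and messages of subsystem $i$ then agree through time $t$. The state difference from time $t+1$ onward is therefore some $e_i\in\Delta_i$, and
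$$e_i(\tau)=A_{ii}e_i(\tau-1)+B_iv(\tau-1)+A_{i,i-1}e_{i-1}(\tau)+\delta(\tau),$$
where $v$ is the input difference, $e_i(-1)=0$ and $v(-1)=0$. Multiply by $q^\tau p_i$ and sum over $0\le\tau\le T$:
$$s\sum_\tau q^\tau c_ie_i(\tau)+q^{T+1}p_iA_{ii}e_i(T)=\sum_\tau q^\tau c_{i-1}e_{i-1}(\tau)+\sum_\tau q^\tau p_i\delta(\tau). \tag{13}$$

For a nonempty bounded $Y\subset\mathbb C$, let $\omega(Y)=\int_0^{2\pi}\sup_{y\in Y}\operatorname{Re}(e^{\mathrm i\phi}y)\,d\phi$. This functional is nonnegative, monotone and additive under Minkowski sums, and $\omega(sY)=|s|\,\omega(Y)$. Put
$$Y_i=\Big\{\sum_{\tau\le T}q^\tau c_ie(\tau):e\in\Delta_i\Big\},\qquad a_i=\omega\big(p_i[-1,1]^{n_i}\big).$$
Since $e_{i-1}$ and $\delta$ are chosen independently, (13) gives
$$\omega(Y_{i-1})+a_i\sum_{\tau\le T}|q|^\tau\le|s|\,\omega(Y_i)+C|q|^{T+1},$$
with $C$ independent of $T$. Summing around the cycle yields
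$$\Big(\sum_ia_i\Big)\sum_{\tau\le T}|q|^\tau\le \ell C|q|^{T+1}.$$
Since $\sum_ia_i>0$ and $|q|\le1$, this is false for large $T$.

**Sufficiency.** For a single vertex, (5) is stabilizability, and a stabilizing gain with a large box as promise suffices.

For a cycle, use the Banach algebra of power series in $(q,s)$ with summable coefficients. Its maximal ideals are the point evaluations on the closed bidisc. By (5), the maximal minors generate the whole algebra, so the matrix has a right inverse there. Taking real parts of coefficients and truncating gives polynomial matrices with
$$(I-qA_D-sA_O)X-qBU=I-\mathcal E,\qquad X(0,0)=I,\quad \mathcal E(0,0)=0, \tag{14}$$
where the absolute values of all coefficients of $\mathcal E$ sum to at most $1/2$.

Let $X_i^r(q)$, $U_i^r(q)$ and $\mathcal E_i^r(q)$ be the $(i,i-r)$ blocks of the coefficients of $s^r$. Let $r$ run from $0$ to one more than the largest degree of $X$ and $U$ in $s$. Subsystem $i$ computes its message $\xi_i=(\xi_i^r)_r$ and its input from
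$$\xi_i^r=q\,\xi_{i-1}^{r-1}\ \ (r\ge1),\qquad x_i=\sum_rX_i^r\xi_i^r,\qquad u_i=\sum_rU_i^r\xi_i^r . \tag{15}$$
The middle equation determines $\xi_i^0$ causally, since $X_i^0(0)=I$. This disturbance reconstruction is borrowed from system level synthesis [15]. The promise consists of the middle equation and $\|\xi_i\|\le2$.

Assume that the predecessor keeps its promise. Substituting (15) in (4) and using (14) gives
$$\xi_i^0=qd_i+\sum_r\mathcal E_i^r\xi_i^r .$$
The components with $r\ge1$ are bounded by 2, and $\mathcal E_i^0$ is strictly causal. Induction on time gives $\|\xi_i^0\|\le1+\tfrac12\cdot2=2$. The promise is kept, and (15) bounds the state and the input. ∎

### E. Proof of Theorem 2 and Corollary 1

The implication 3 ⇒ 1 is immediate, and 1 ⇒ 2 is Theorem 1 at $q=0$. For 2 ⇒ 3, it again suffices to treat one component.

Use only the first column $b_i$ of $B_i$, and assume that $(A_{ii},b_i)$ is controllable, as is almost always the case. Let $f_i$ be the unique gain that makes $\hat A_i=A_{ii}+b_if_i$ nilpotent. Then $\Phi_i=(I-q\hat A_i)^{-1}$ is polynomial. This gain settles a single vertex, so consider a cycle of length $\ell$.

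**Step 1: reduction to square blocks.** Number the cycle so that $A_{1\ell}$ has the least rank $k$, and take a rank factorization $A_{1\ell}=EC_\ell$. By simplicity,
$$F_0=C_\ell A_{\ell,\ell-1}\cdots A_{21}E$$
has $k$ distinct nonzero eigenvalues. Under condition 2 they lie in the open unit disc.

For $i=\ell,\dots,2$, use the Smith form to factor
$$C_i\Phi_iA_{i,i-1}=M_iC_{i-1}, \tag{16}$$
where $M_i$ is a $k\times k$ polynomial matrix and the polynomial matrix $C_{i-1}$ is onto at every $q$. Inductively, the left side at $q=0$ is $C_\ell A_{\ell,\ell-1}\cdots A_{i,i-1}$, which has rank $k$. We may therefore normalize $M_i(0)=I$.

Put $C_0=C_\ell$ and $M_1=C_1\Phi_1E$, so that (16) also holds for $i=1$ and $M_1(0)=F_0$. Put $N_i=C_i\Phi_ib_i$. Since $\det M_i\not\equiv0$, the matrix $C_{i-1}$ vanishes on $\ker A_{i,i-1}$. Hence $C_{i-1}=Y_iA_{i,i-1}$ for a polynomial matrix $Y_i$.

**Step 2: identity (3) is achievable for almost all local dynamics.** The matrices $C_i(0)$ are onto and depend only on the coupling, and $N_i(0)=C_i(0)b_i$. So for almost all $(b_i)$, every $(F_0,N_i(0))$ is controllable. This gives regularity at $q=0$. If $k\ge2$, transversality at $q=0$ also holds for almost all $(b_i)$.

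For $q\neq0$, choose the local dynamics in the order $i=\ell,\dots,1$. At stage $i$, the matrix $C_i$ and all data with larger indices are already fixed. It suffices to show that, for each fixed $q\ne0$, failure has codimension at least two among complex controllable pairs $(A_{ii},b_i)$. The failure conditions are constructible in $(q,A_{ii},b_i)$, so their union over $q$ then lies in a hypersurface. Fubini's theorem combines the stages. The successful set is measurable, being a countable union of semialgebraic sets indexed by the degrees in (16).

Fix $q\neq0$, and consider the regular map
$$(A_{ii},b_i)\mapsto(P,\nu),\qquad \nu=\Phi_i(q)b_i,\quad P=\Phi_i(q)+\nu f_i .$$
It is injective. Indeed, $(P,\nu)$ is controllable, $f_i$ is the unique row for which $P-\nu f_i$ has only the eigenvalue 1, and this recovers $\hat A_i$, $b_i$ and $A_{ii}$. Domain and target have equal dimension, so we may bound codimensions in the variables $(P,\nu)$.

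By (16), $[M_i\ N_i]$ is onto exactly when $C_i[PA_{i,i-1}\ \ \nu]$ is onto. The latter contains a $k\times(k+1)$ submatrix that is a surjective linear function of $(P,\nu)$. Failure therefore has codimension at least two.

*The case $k\ge2$.* The condition $N_i=C_i\nu=0$ has codimension $k\ge2$. It remains to exclude (2), which we do at stage $1$. Up to feedback, $(M_1,N_1)$ equals $(C_1PE,C_1\nu)$, a surjective linear function of $(P,\nu)$.

In a nonzero solution of (2), $p_\ell\ne0$ determines the other rows. Also $p_1\neq0$, since $[M_i\ N_i]$ is onto for $i\ge2$. Because $p_\ell N_\ell=0$ and $N_\ell\ne0$, the direction of $p_\ell$ and the number $\lambda$ together range over at most $k-1$ dimensions. Each choice imposes $k+1$ independent affine conditions $p_1M_1=\lambda p_\ell$, $p_1N_1=0$. Failure thus has codimension at least two, and Lemma 3 gives (3).

*The case $k=1$.* We apply Lemma 2 directly to the lifts. Let $\sigma=e^{2\pi\mathrm i/\ell}$. We need two further generic properties.

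First, $N_i(q)$ and $N_i(\sigma q)$ have no common zero. If $n_i=1$, then $N_i$ is a nonzero constant. Otherwise write
$$N_i(q)=C_i(q)\,\mathcal C_i\,(1,q,\dots,q^{n_i-1})^T,\qquad \mathcal C_i=[b_i,\hat A_ib_i,\dots,\hat A_i^{n_i-1}b_i].$$
The invertible matrix $\mathcal C_i$ and the row $f_i$ are coordinates on controllable pairs. For fixed $q\ne0$, the equations $N_i(q)=N_i(\sigma q)=0$ are two independent linear conditions on $\mathcal C_i$, as required.

Second, $N_1$ is nonzero at the finitely many points $\sigma^lq$ for which $N_\ell(q)=0$. This excludes finitely many hypersurfaces at stage 1.

Consequently each $\mathbf N_i(\zeta)$ is nonzero, and at every $\zeta$ one of $\mathbf N_1,\mathbf N_\ell$ is invertible. At $\zeta=0$ all $\mathbf M_i$ and $\mathbf N_i$ are invertible. Lemma 2 makes $\mathbf J$ equal to its value at $0$, which is triangular with diagonal entries $F_0$. Again (3) holds.

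**Step 3: the controllers.** The signal $w_i=q(A_{i,i-1}x_{i-1}+d_i)$ is locally known, because
$$w_i(t)=x_i(t)-A_{ii}x_i(t-1)-b_iu_i(t-1).$$
Shift the phase of $K_i$ to obtain a filter $K_i^\sharp$ with $q^{\ell-i}K_i^\sharp=K_iq^{\ell-i}$, and use
$$u_i(t)=f_ix_i(t)+(K_i^\sharp Y_iw_i)(t+1).$$
This is causal because $K_i^\sharp$ is strictly causal. The local response is
$$x_i=G_ix_{i-1}+H_iqd_i,\qquad H_i=\Phi_i(I+b_iK_i^\sharp Y_i),\quad G_i=H_iqA_{i,i-1}.$$
By (16), $C_iG_i=(M_i+N_iK_i^\sharp)\,qC_{i-1}$. Moving the delays to the right gives
$$C_\ell G_\ell\cdots G_1=Jq^\ell C_\ell .$$

The remainder of $z^r$ modulo $\chi(z)^\ell$ tends to zero, so (3) implies $\|J^r\|\to0$. The delay $q^\ell$ commutes with $J$, and $G_1=H_1qEC_\ell$ factors through $C_\ell$. Hence $\|(G_\ell\cdots G_1)^r\|\to0$.

**Step 4: the promises.** Choose $h$ so that every cyclic product of $h$ consecutive $G_i$ has norm at most $1/2$. Put $\theta=2^{-1/h}$ and
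$$|x|_i=\max_{0\le r<h}\theta^{-r}\,\|G_{i+r}\cdots G_{i+1}x\|,$$
where the empty product is the identity. Then $|x|_i\ge\|x\|$ and $|G_ix|_i\le\theta\,|x|_{i-1}$.

Choose $c$ so large that $|H_iqd_i|_i\le(1-\theta)c$ for all $i$ and all admissible $d_i$. The promises $|x_i|_i\le c$ are then kept. They are bounded and have the form (6). The inputs are finite filters of bounded signals, so they are bounded too. This proves Theorem 2.

**The corollary.** If controller $i$ measures $x_{i-1}$, a preliminary feedback replaces $A_{i,i-1}$ by $A_{i,i-1}+b_ig$ for any row $g$. For fixed gains, this is a linear bijection of the space of networks. Hence, for almost every network, every choice of rational gains gives a simple coupling for which Step 2 succeeds.

Taking $g=KC_{i-1}(0)$ replaces $M_i(0)$ by $M_i(0)+N_i(0)K$ in the constant loop. Since $(F_0,N_i(0))$ is controllable, some $K$ makes the spectral radius of that cycle less than one. A nearby rational $g$ does the same. Apply Steps 3 and 4 to the modified network. ∎

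### F. Proof of Theorem 3

Both open sets are neighborhoods of a network with $A_{ii}=2I$ and $B_i=e_{n_i}$. Near it, choose onto left annihilators $B_i^\perp$ of size $(n_i-1)\times n_i$, depending continuously on $B_i$. Put $\eta=\max_i\|A_{ii}-2I\|$. The *width* of a bounded real set is its supremum minus its infimum. For a seminorm $w$ on row vectors, let $\|w\|$ be its maximum on the unit sphere.

**Part 1.** At the base network, take $B_i^\perp=e_1^T$ and let $A_{12}=A_{21}$ be a small nonzero multiple of the coordinate swap. The rows $B_i^\perp$ and $B_j^\perp A_{ji}$ are then independent, uniformly in a neighborhood.

Given a memoryless contract, let $\mathcal R_i(t)\subset\mathcal X_i(t)$ be the set of states produced at time $t$ by promised signals and admissible disturbances. Define the seminorms
$$w_i(a)=\sum_{t\ge0}(2/3)^t\operatorname{width}\big(a\mathcal R_i(t)\big).$$
The values $x_j(t)\in\mathcal R_j(t)$ and $d_i(t)$ can be chosen independently of each other and of $x_i(t)$. Multiplying (4) by $B_i^\perp$, taking widths and summing over $t$ gives
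$$\tfrac32\,w_i(B_i^\perp)>w_i(B_i^\perp A_{ii})+w_j(B_i^\perp A_{ij}),$$
where strictness comes from the disturbance. Therefore
$$\tfrac12\,w_i(B_i^\perp)+w_j(B_i^\perp A_{ij})<w_i\big(B_i^\perp(A_{ii}-2I)\big).$$
Adding the two inequalities yields
$$c\sum_i\|w_i\|<C\eta\sum_i\|w_i\|, \tag{17}$$
with constants $c,C>0$ valid throughout a neighborhood. This is impossible when $\eta<c/C$.

**Part 2.** Let $S$ be the component containing the two cycles. Its adjacency matrix is irreducible, every out-degree within $S$ is at least one, and some out-degree is at least two. Its spectral radius therefore exceeds one. Rounding a large multiple of its Perron vector gives integers $n_i\ge2$ with
$$\sum_{i\in S:\ j\to i}(n_i-1)\ge n_j\qquad(j\in S).$$
We can thus choose arbitrarily small coupling blocks so that, for each $j\in S$, the rows of the matrices $B_i^\perp A_{ij}$, $i\in S\setminus\{j\}$, span $\mathbb R^{1\times n_j}$. Take $n_i=2$ outside $S$.

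Given a contract, write $\hat x=\sum_t2^{-t}x(t)$, and let $w_j(a)$ be the width of the set of values $a\hat x_j$ over the promise of subsystem $j$. For each row $a$ of $B_i^\perp$, equation (4) gives
$$a(2I-A_{ii})\hat x_i=\sum_{j\ne i}aA_{ij}\hat x_j+a\hat d_i ,$$
whatever the controller. The terms on the right vary independently, so
$$w_i\big(a(2I-A_{ii})\big)>\sum_{j\in S\setminus\{i\}}w_j(aA_{ij}).$$
Sum over all $i\in S$ and all rows $a$ of $B_i^\perp$. The spanning property gives (17) with sums over $S$, which is again impossible for small $\eta$. ∎
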